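# Posterior Sampling Can Need a Nearly Exhaustive Search in Bayesian Algorithm Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

PS-BAX (Cheng et al., 2024) estimates a target set defined by an expensive function by evaluating points of target sets drawn from the posterior. On finite domains it is consistent for every complement-independent target. We show that these hypotheses give almost no guarantee of efficiency. For every $\varepsilon>0$ and all large $N$, we construct a complement-independent target on at most $N$ points of the plane, under the squared-exponential prior with noise-free evaluations. A suitable policy identifies it with $O_\varepsilon(\log N)$ evaluations, yet PS-BAX fails with high probability after $N^{1-\varepsilon}$ iterations. The exponent is optimal, and the bound holds for every rule that selects points from the sampled sets. The target is a shortest path whose edge costs are periodic functions of the function values.

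Under another Gaussian prior, the same gap separates PS-BAX from exact information gain maximization. Among problems with targets of size at most $k$ that $k$ evaluations solve, some need $(\log N/k)^{ck}$ iterations, for an absolute constant $c>0$ and $10\le k\le c\log N$. Finally, an upper bound of $N^{o(1)}$ for every fixed $k$ would imply the Minkowski form of the Kakeya conjecture in every dimension.

## 1 Introduction

An experimenter often wants to know what an algorithm would return on a function that is too costly to evaluate everywhere. Bayesian algorithm execution (BAX) [1] treats this as sequential inference. Its original method, INFO-BAX, evaluates the point that is most informative about the algorithm's output.

Cheng, Astudillo, Desautels and Yue [2] proposed a cheaper method for outputs that are sets of points. Their method, PS-BAX, runs the algorithm on one posterior sample and evaluates the most uncertain point of the result. It was competitive with INFO-BAX in all their experiments. They proved it consistent on finite domains when the target is *complement-independent*, and gave an example showing that this condition cannot simply be dropped.

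It is tempting to expect more. Under complement independence, the values on two candidate targets suffice to rule out one of them, so sampled targets seem to be the right places to look. One might hope that if some policy needs $k$ evaluations on a domain of $N$ points, and targets have size at most $k$, then posterior sampling needs only $\mathrm{poly}(k,\log N)$ iterations. We show that this fails by nearly the largest possible margin.

All our results concern noise-free evaluations and a correctly specified Gaussian prior. The hard targets are shortest paths with periodic edge costs. We make the following contributions.

- We give instances with the squared-exponential kernel in the plane on which $O_\varepsilon(\log N)$ evaluations suffice, but every method confined to sampled targets needs $N^{1-\varepsilon}$ samples.
- For a different Gaussian prior, we show that INFO-BAX with exact information gain attains the logarithmic budget while the lower bound persists.
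- We prove a lower bound of $(\log N/k)^{ck}$ for $10\le k\le c\log N$, and show that a subpolynomial upper bound for all fixed $k$ would settle the Minkowski Kakeya conjecture.

## 2 Related Work

The closest result is Theorem 2 of [2], in which PS-BAX never evaluates the one point that determines the target. That target is not complement-independent. Our instances satisfy all hypotheses of the consistency theorem of [2].

On the positive side, Sellke and Valiant [3] proved that Thompson sampling with independent arms makes at most twice as many mistakes in expectation as any policy. Several failures are also known. Russo and Van Roy [4] give examples with non-Gaussian priors in which it neglects informative actions. Lattimore and Szepesvári [5] discuss its suboptimality in noisy linear bandits. Exponential slowdowns occur under misspecification [6] and on fixed semi-bandit instances [7], and lower bounds for maximizing a fixed function appear in [8]. We know of no earlier exponential separation from the optimal policy for a complement-independent target under a correct Gaussian prior with exact evaluations.

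Our constructions borrow several ideas. The main one adapts Shamir's secret sharing [9], and sharing schemes that simple circuits can decode are studied in [10]. The embedding in the plane uses the polynomial behavior of smooth kernels at clustered points, known as the flat limit [11]. The second construction is a variant of the Perron tree, written in binary digits as in Keich [12]. The third uses the projective map between Kakeya and Nikodym configurations [13]. One step in the analysis of INFO-BAX is the Pinsker argument of Russo and Van Roy [14].

The Kakeya conjecture was proved in $\mathbb R^3$ by Wang and Zahl [15], and a recent preprint announces it in $\mathbb R^4$ [16]. We know of no published proof in higher dimensions.

## 3 Limits of Bayesian Algorithm Execution via Posterior Sampling

**Problem Setting.** Let $\mathbb X$ be finite. A base algorithm assigns, measurably, a target $\mathcal O(f)\subset\mathbb X$ to each $f:\mathbb X\to\mathbb R$. As in [2], the target is *complement-independent* if $\mathcal O(f)=\mathcal O(f')$ whenever $f$ and $f'$ agree on $\mathcal O(f)\cup\mathcal O(f')$. A policy starts with no data, evaluates $f$ adaptively and without noise, and outputs a set. It *succeeds* if that set is $\mathcal O(f)$. Logarithms are natural.

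**Probabilistic Model.** The function is drawn from a known Gaussian prior, and all probabilities include this draw. An instance is *planar* if $\mathbb X\subset[-1,1]^2$, the prior has mean zero and kernel $\exp(-\|x-x'\|^2/2)$, and the target is complement-independent.

**Sampling Policies.** At iteration $i$, PS-BAX draws $X_i$ from the posterior law of $\mathcal O(f)$ and evaluates a point of $X_i$ with largest posterior variance. Our lower bounds cover a much wider class.

**Definition 1.** In round $i$, a *sampling policy* draws $X_i$ from the current posterior law of $\mathcal O(f)$, using fresh randomness. It then adaptively evaluates any number of points of $X_1\cup\dots\cup X_i$. After its last round it may use any estimator.

Thus $n$ iterations of PS-BAX take $n$ rounds, and $n$ iterations of its batch version with batch size $q$ take $qn$ rounds.

**Path Targets.** Suppose that the points of $\mathbb X$, apart from at most two, are the edges of a directed series-parallel network. Edge $x$ has cost $\psi_x(f(x))\in\{0,1\}$, where $\psi_x$ is a known periodic function. The *path target* is the cheapest source-to-sink path, with ties broken by a fixed order on paths.

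Path targets are complement-independent. Indeed, two functions that agree on two paths give them the same costs, and so rank them in the same way.

**Efficiency of PS-BAX.** An elementary upper bound sets the scale. All proofs are in the appendices.

**Proposition 1.** *For any Gaussian prior on $N$ points and any complement-independent target, the most probable target after $n$ iterations of PS-BAX is wrong with probability at most $N/(n+1)$.*

This bound is no better than evaluating the whole domain. Our main theorem shows that its dependence on $N$ can hardly be improved, even on very easy instances.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all large $N$, there is a planar instance with at most $N$ points and a path target of size at most $C_\varepsilon\log N$ for which:*

*(a) some policy succeeds with probability at least $1-1/N$ using at most $C_\varepsilon\log N$ evaluations;*

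*(b) every sampling policy with at most $N^{1-\varepsilon}$ rounds succeeds with probability at most $N^{\varepsilon-1}$.*

By *exact INFO-BAX* we mean the policy that repeatedly evaluates a maximizer of the posterior mutual information between $f(x)$ and $\mathcal O(f)$, breaks ties by a fixed rule, and outputs the most probable target.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all large $N$, there are a singular Gaussian prior on at most $N$ points and a path target of size $O_\varepsilon(\log N)$ for which (b) holds, while exact INFO-BAX succeeds with probability at least $1-N^{\varepsilon-1}$ after $O_\varepsilon(\log N)$ evaluations.*

We next ask how the gap depends on the size of the target.

**Definition 2.** An *$(N,k)$-instance* is a planar instance with at most $N$ points and targets of size at most $k$, on which some policy succeeds with probability at least $0.99$ using at most $k$ evaluations. Let $T(N,k)$ be the least $n$ such that every $(N,k)$-instance has an $n$-round sampling policy with success probability at least $1/2$.

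Proposition 1 gives $T(N,k)\le2N$, so Theorem 1 determines the exponent for large $k$.

**Corollary 1.** *If $N\to\infty$ and $k/\log N\to\infty$, then $T(N,k)=N^{1-o(1)}$.*

**Theorem 3.** *There is an absolute constant $c>0$ such that $T(N,k)\ge\left(\frac{\log N}{k}\right)^{ck}$ whenever $10\le k\le c\log N$.*

A *Kakeya set* is a compact subset of Euclidean space that contains a unit segment in every direction.

**Theorem 4.** *If $T(N,k)\le N^{o(1)}$ for every fixed $k$, then every Kakeya set, in every dimension, has full lower Minkowski dimension.*

**Discussion.** Our networks consist of many parallel copies of a small network. A single Gaussian variable $\theta$ decides which few copies contain a path of cost zero. A policy that evaluates enough edges of any one copy learns $\theta$ and then goes straight to the target. However, the edges of any $s$ paths in a copy reveal almost nothing about $\theta$. A sampling policy must wait until $s+1$ of its draws land in the same copy. Until then its draws remain spread over the copies, so the wait is long.

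## 4 Hard Instances

All four theorems come from one reduction, whose input is the following object.

Fix an integer $s\ge1$ and a directed series-parallel network with edge set $E$. Each edge $e$ has a *block* $j(e)\in\{1,\dots,m\}$, a *slot* $i(e)\in\{0,\dots,s\}$, a *slope* $a_e\in\mathbb R$, and a $1$-periodic set $C_e\subset\mathbb R$ that is a finite union of intervals modulo $1$. Given *masks* $\xi=(\xi_{j,l})\in\mathbb R^{ms}$ and a *time* $t\in\mathbb R$, its value is

$$V_e(\xi,t)=\langle u_e,\xi\rangle+a_et,\qquad \langle u_e,\xi\rangle=\sum_{l=0}^{s-1}\binom{i(e)}{l}\xi_{j(e),l}.$$

The edge is *open* if $V_e\in C_e$. Paths always run from source to sink, and a path is open if all its edges are. Let $p(t)$ be the measure of the set of $\xi\in[0,1)^{ms}$ for which some path is open.

**Definition 3.** The network is an *$(M,s)$-gate* if:

- **(G1)** for $|t|\le1/2$ and every $\xi$, some path is open;
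- **(G2)** $\int_{2\le|t|\le M^2}p(t)\,dt\le M^{-3}$;
- **(G3)** the vectors $u_e$, as $e$ ranges over any union of $s$ paths, are linearly independent.

**Lemma 1.** *There is an absolute constant $M_0$ with the following property. Every $(M,s)$-gate with $M\ge M_0$ yields a planar instance with at most $3|E|M\log M$ points and a path target of size at most $sm$, for which:*

*(a) some policy fails with probability at most $M^{-2}$ using at most $2+4sm$ evaluations;*

*(b) every $n$-round sampling policy succeeds with probability at most $n(2n/M)^s+(s+3)/M$.*

In particular, after enlarging $M_0$, an $(M,1)$-gate with $M\ge M_0$ gives

$$T(N,k)>M^{1/3}\quad\text{whenever } N\ge3|E|M\log M\text{ and }k\ge2+4m.\tag{1}$$

We now describe three gates, which are verified in Appendix C. A *bundle* is a set of parallel edges. When $s=1$, all slots are $0$ and each block has a single mask.

### 4.1 Secret Sharing

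Write $\|z\|$ for the distance from $z\in\mathbb R$ to $\mathbb Z$. Put $m$ bundles in series. Bundle $j$ has $s+1$ edges, with block $j$ and slots $0,\dots,s$.

- An edge in a slot $i<s$ has slope $0$, and is closed exactly when $\|V_e\|<2^{-s-2}$.
- The edge in slot $s$ has slope $\beta_j\in[0,1/2]$, and is closed exactly when $\|V_e-1/2\|<2^{-s-2}$.

### 4.2 Perron Trees

Fix $\eta\in(0,1)$ and integers $q,r\ge1$. Set

$$\tau=t/2+1/4,\qquad w_i=2^{-i}(1-\tau e^{-i\eta})\quad(1\le i\le q).$$

A *Perron bundle* has one mask $\xi$ and an edge for each $v\in\{0,1\}^q$. That edge is open exactly when

$$\xi\in2\sum_iv_iw_i+[0,2^{1-q}]+\mathbb Z.$$

This condition has the required form because $w_i$ is affine in $t$. The gate is a series of $2r$ Perron bundles with separate masks, $r$ of them run at time $t$ and $r$ at time $-t$.

### 4.3 Kakeya Sets

Let $1/\delta$ be an integer, let $B\ge1$, and let $b:[0,1]^d\to[-B,B]^d$ be any map. Define

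$$U(t)=\bigcup_{v\in\delta\mathbb Z^d\cap[0,1)^d}\left(v+t\,b(v)+[-\delta,\delta]^d\right).$$

A *component* has masks $\xi\in\mathbb R^d$ and one branch for each $v$, in parallel. The branch is a series of $d$ edges, the $i$th open exactly when $\xi_i\in v_i+tb_i(v)+[-\delta,\delta]+\mathbb Z$. So the component has an open path exactly when $\xi\in U(t)+\mathbb Z^d$.

Choose at most $3B/\delta$ offsets $\tau\in[-1/2,1/2]$ so that every point of this interval is within $\delta/(4B)$ of one of them. Fix $\beta_1,\dots,\beta_r\in[1,2]$. For each $\tau$, put $r$ components in series, the $j$th run at time $\beta_j(t-\tau)$ with masks $\xi^{(j)}$. The gate is the parallel composition of these series. The masks are shared between offsets, so $m=dr$.

## 5 Conclusion

Complement independence makes PS-BAX consistent on finite domains, but it does not prevent a nearly exhaustive search on problems that logarithmically many evaluations solve. Changing the selection rule, evaluating whole sampled sets or batching does not reduce the number of samples below $N^{1-\varepsilon}$.

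Our planar instances use tightly clustered points and rapidly oscillating costs, and we have not quantified the numerical precision they require. They give no lower bound for maximizers, level sets or top-$k$ sets. They show that an efficiency guarantee for such targets must use more than complement independence and smoothness of the kernel. For fixed $k$, the gap between Theorem 3 and Proposition 1 remains open, and Theorem 4 shows what a subpolynomial upper bound would entail.

## A Proof of Proposition 1

Let $S_i$ be the set of points with zero posterior variance after $i$ iterations. These sets increase, and $S_{i+1}\ne S_i$ whenever $X_{i+1}\not\subset S_i$. Given the data, $X_{i+1}$ and $\mathcal O(f)$ have the same law. Hence

$$(n+1)\,\mathbf P(\mathcal O(f)\not\subset S_n)\le\sum_{i=0}^n\mathbf P(\mathcal O(f)\not\subset S_i)=\sum_{i=0}^n\mathbf P(X_{i+1}\not\subset S_i)\le N.$$

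The data determine $f$ on $S_n$. By complement independence, all functions that take these values and have their target inside $S_n$ share the same target. Guessing it succeeds whenever $\mathcal O(f)\subset S_n$, and the most probable target does at least as well. ∎

## B Proof of Lemma 1

Let $G=\lceil M\log M\rceil$. Choose $M_0$ so that $M\ge M_0$ implies

$$2G\le M^2,\qquad 2G+3\le3M\log M,\qquad (2G+1)M^{-4}+2e^{-(\log M)^2/2}\le M^{-2}/4.$$

Put copies of the gate in parallel, indexed by $g\in\{-G,\dots,G\}$.

A *realization* is a sequence of centered jointly Gaussian vectors $(\theta,\xi,W)$, where $\xi=(\xi_g)$ contains masks for each copy and $W=(W_{g,e})$ has an entry for each edge, such that:

- **(R1)** $\theta\sim\mathcal N(0,M^2)$ is independent of $\xi$, and the least eigenvalue $\lambda$ of $\mathrm{Cov}(\xi)$ tends to infinity;
- **(R2)** $W_{g,e}-\langle u_e,\xi_g\rangle-a_e\theta\to0$ in $L^2$ for all $g$ and $e$.

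In this appendix the gate and $M$ are fixed, and limits are taken along the sequence. The instance will be a sufficiently late member of it.

Edge $(g,e)$ is a domain point at which $f$ equals a known positive multiple of $W_{g,e}$. Its cost is $0$ if $W_{g,e}-a_eg\in C_e$, and $1$ otherwise. This defines a path target, of size at most $sm$ by (G3). We need three auxiliary lemmas.

**Lemma 2.** *Let $F$ be the centered Gaussian process on $\mathbb R^2$ with kernel $\exp(-\|x-x'\|^2/2)$. There is a realization with $W_{g,e}=F(x_{g,e})/\rho$ and $\theta=M\partial_1F(0,0)$, where $\rho\to0$ and the $x_{g,e}$ are distinct points of $[-1,1]\times(0,1]$.*

*Proof.* Given $\alpha\in(0,1/2)$, choose distinct heights $y_{g,j}\in(0,\alpha)$, one for each copy and block. For small $h>0$, let $\rho=h^{s-1/2}$ and

$$x_{g,e}=\left(M\rho a_e+\zeta_{g,e},\ y_{g,j(e)}+i(e)h\right),$$

where the numbers $|\zeta_{g,e}|\le\rho^2$ are chosen to make the points distinct. Let $D_h$ be the forward difference with step $h$ in the second coordinate, and set

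$$\xi_{g,j,l}=D_h^lF(0,y_{g,j})/\rho\qquad(0\le l<s).$$

The map $x\mapsto F(x)$ is smooth into $L^2$, and each of its derivatives is bounded. Write $y=y_{g,j(e)}$ and $i=i(e)$. Taylor's formula and Newton's forward difference formula give, in $L^2$,

$$F(x_{g,e})=F(0,y+ih)+\rho a_e\theta+O\big(\rho(\alpha+h+\rho)\big),$$

$$F(0,y+ih)=\sum_{l=0}^{s}\binom ilD_h^lF(0,y)=\rho\langle u_e,\xi_g\rangle+O(h^s).$$

So the error in (R2) is $O(\alpha+h^{1/2})$, with a constant depending only on the gate and $M$.

The covariance of $\partial_1F(0,0)$ with every $F(0,y)$ is zero, so $\theta$ is independent of $\xi$. Its variance is $M^2$.

As $h\to0$ with the heights fixed, the vector with entries $h^{-l}D_h^lF(0,y_{g,j})$ converges in $L^2$ to the vector with entries $\partial_2^lF(0,y_{g,j})$. The limit has nonsingular covariance. Indeed, with $\phi$ the standard normal density,

$$\mathrm{Var}\sum_{y,l}c_{y,l}\,\partial_2^lF(0,y)=\int\Big|\sum_{y,l}c_{y,l}(\mathrm i\omega)^le^{\mathrm i\omega y}\Big|^2\phi(\omega)\,d\omega,$$

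and the functions $\omega^le^{\mathrm i\omega y}$ are linearly independent. The vector $\xi$ is obtained by multiplying these entries by $h^l/\rho\ge h^{-1/2}$, so $\lambda\to\infty$ as $h\to0$. Now let $\alpha\to0$, with $h$ small enough in terms of $\alpha$ and the heights. ∎

Call copy $g$ *near* if $|\theta-g|<2$. At most four copies are near, and a fixed copy is near with probability at most $4/(M\sqrt{2\pi})\le2/M$. Let $Y$ be the first cheapest path among the near copies, or a fixed path if no copy is near.

**Lemma 3.** *Late enough in any realization, with probability at least $1-M^{-2}/2$, the target equals $Y$ and lies in a near copy.*

*Proof.* The density of $\xi$ modulo $1$ has Fourier coefficients of modulus at most $e^{-2\pi^2\lambda|z|^2}$ at integer vectors $z$. It therefore tends to $1$ uniformly, and is eventually at most $2$. Since $u_e$ is a nonzero integer vector, $V_{g,e}:=V_e(\xi_g,\theta-g)$ also has density at most $2$ modulo $1$. As $C_e$ has finitely many boundary points modulo $1$,

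$$V'-V_{g,e}\to0\text{ in }L^2\quad\Longrightarrow\quad\mathbf P\big(\mathbf 1\{V'\in C_e\}\ne\mathbf 1\{V_{g,e}\in C_e\}\big)\to0.\tag{2}$$

By (R2), with probability $1-o(1)$ the zero-cost edges of every copy $g$ are exactly those open at $(\xi_g,\theta-g)$.

The event $|\theta|>G$ has probability at most $2e^{-(\log M)^2/2}$. Outside it, the copy nearest to $\theta$ has an open path by (G1), and $|\theta-g|\le M^2$ for all $g$. By (G2), the probability that $|\theta|\le G$ and a given copy has an open path without being near is at most $2M^{-3}/(M\sqrt{2\pi})\le M^{-4}$. A union bound finishes the proof. ∎

Call a set of edges *safe* if its part in each copy is contained in a union of $s$ paths.

**Lemma 4.** *Late enough in any realization, the following holds. If the set of points evaluated by a randomized adaptive strategy is always safe, and $J$ is a set of copies determined by its transcript, then*

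$$\mathbf P(\mathcal O(f)\text{ lies in a copy from }J)\le\frac2M\,\mathbf E|J|+M^{-2}.$$

*Proof.* Fix a nonempty safe set $S$. By (G3), the linear forms $\langle u_e,\xi_g\rangle$ with $(g,e)\in S$ are linearly independent. By (R1) and (R2), $\mathrm{Var}\langle c,W_S\rangle\to\infty$ uniformly over unit vectors $c$, while $\mathrm{Cov}(\theta,\langle c,W_S\rangle)$ stays bounded. So the largest correlation $R$ between $\theta$ and a linear function of $W_S$ tends to zero, and

$$\mathbf I(\theta;W_S)=-\tfrac12\log(1-R^2)\to0.$$

Let $\theta'$ be a copy of $\theta$ independent of everything else. By Pinsker's inequality, the total variation distance $d_S$ between $(\theta,W_S)$ and $(\theta',W_S)$ tends to zero. There are finitely many safe sets, so eventually $\sum_Sd_S\le M^{-2}/2$.

Fix the strategy's random seed. Whether it ends having evaluated exactly $S$, and its transcript if it does, are functions of $W_S$. Splitting according to the evaluated set and then averaging over the seed gives

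$$\mathbf P(\mathrm{dist}(\theta,J)<2)\le\mathbf P(\mathrm{dist}(\theta',J)<2)+\sum_Sd_S\le\frac2M\mathbf E|J|+\frac{M^{-2}}2.$$

Combine this with Lemma 3. ∎

*Proof of Lemma 1.* Use the points of Lemma 2 together with $(0,0)$ and $(\rho,0)$. There are $(2G+1)|E|+2\le3|E|M\log M$ of them.

(a) The policy first computes $\hat\theta=M(f(\rho,0)-f(0,0))/\rho$. Since $\hat\theta-\theta\to0$ in $L^2$, this identifies the near copies with probability $1-o(1)$. In each of these copies it evaluates at most $sm$ edges, whose vectors $u_e$ span all the others.

Every $V_{g,e}$ is a fixed affine function of $\theta$ and the quantities $\langle u_{e'},\xi_g\rangle+a_{e'}\theta$ of the spanning edges $e'$. Substituting $\hat\theta$ and $W_{g,e'}$ gives an estimate whose error tends to zero in $L^2$. By (2), the policy recovers all costs in the near copies, and hence $Y$, with probability $1-o(1)$. Lemma 3 now gives (a).

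(b) This part holds for any realization. We may assume $2n\le M$. Halt the sampling policy as soon as some copy receives its $(s+1)$st draw, before any further evaluation. The halted policy evaluates only a safe set, so Lemma 4 applies to it at the end of every round.

Let $b_j$ be the expected number of copies that receive at least $j$ draws in the halted run. Then $b_1\le n$. Let $J$ be the set of copies with at least $j$ draws before round $i$. For a copy to receive its $(j+1)$st draw in round $i$, the run must not have halted and $X_i$ must lie in a copy from $J$. On transcripts that have not halted, $X_i$ and $\mathcal O(f)$ have the same conditional law. So Lemma 4 bounds the probability of this event by $2b_j/M+M^{-2}$. Summing over $i$,

$$b_{j+1}\le\frac{2n}M\,b_j+\frac n{M^2},\qquad\text{and so}\qquad b_{s+1}\le n\Big(\frac{2n}M\Big)^s+\frac sM.$$

The run halts with probability at most $b_{s+1}$. The final guess is a path of at most one copy. By Lemma 4, the probability that the run does not halt and the guess is correct is at most $2/M+M^{-2}\le3/M$. ∎

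## C Proofs of Theorems 1 to 4

### C.1 Proof of Theorem 1

Take the network of Section 4.1 with $m=\lceil6\kappa^{-1}\log M\rceil$, where $\kappa=2^{-1-(s+1)^2}$.

Within a bundle, $\langle u_e,\xi\rangle$ is a general polynomial of degree less than $s$ in the slot. Any $s$ of its values are linearly independent forms. A union of $s$ paths has at most $s$ edges in each bundle, which gives (G3).

The $s$th difference of this polynomial vanishes, so the values $V_0,\dots,V_s$ in bundle $j$ satisfy

$$\sum_{i=0}^s(-1)^{s-i}\binom siV_i=\beta_jt.\tag{3}$$

If all edges of the bundle are closed, then $\|\beta_jt-1/2\|<2^s\cdot2^{-s-2}=1/4$. This is impossible for $|t|\le1/2$, because then $|\beta_jt|\le1/4$. So (G1) holds.

For (G2), draw the $\beta_j$ independently and uniformly from $[0,1/2]$. Let $\xi$ be uniform and $|t|\ge2$. The map from the masks of a bundle to $(V_0,\dots,V_{s-1})$ is triangular, with integer entries and unit diagonal. So these values are uniform modulo $1$ and independent of $\beta_j$.

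The variable $\beta_jt$ is uniform on an interval of length at least $1$, so its density modulo $1$ is at least $1/2$. By (3), $(V_0,\dots,V_s)$ has density at least $1/2$ modulo $1$. Each edge is closed on an arc of length $2^{-s-1}$, so the whole bundle is closed with probability at least $\kappa$. The bundles are independent, which gives

$$\mathbf E_\beta\,p(t)\le(1-\kappa)^m\le M^{-6}.$$

The integral in (G2) thus has mean at most $2M^{-4}\le M^{-3}$, and some choice of $\beta$ gives an $(M,s)$-gate.

Apply Lemma 1 with $s=\lceil4/\varepsilon\rceil$ and $M=N^{1-\varepsilon/2}$. Both $m$ and $|E|=(s+1)m$ are $O_\varepsilon(\log N)$, so the instance has at most $N$ points for large $N$. Part (a) follows from $M^{-2}\le1/N$. For $n\le N^{1-\varepsilon}$ and large $N$, a sampling policy succeeds with probability at most

$$2^sN^{1-\varepsilon s/2}+(s+3)N^{\varepsilon/2-1}\le N^{\varepsilon-1}.\qquad∎$$

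The two points outside the network are only a convenience here. By (3), a policy can instead estimate $\theta$ from the $s+1$ edges of one bundle with $\beta_j\ne0$.

### C.2 Proof of Theorem 2

Use the same gate and parameters with a simpler realization. The entries of $\xi$ are independent $\mathcal N(0,\lambda)$ variables, the value at edge $(g,e)$ is exactly $W_{g,e}=\langle u_e,\xi_g\rangle+a_e\theta$, and one further point $x_0$ has value $\theta$. For large $\lambda$, the proof of Lemma 1(b) gives the lower bound.

Write $Z=\mathcal O(f)$. The logarithm of the number of paths is $O_\varepsilon(\log N)$. Lemma 3 and Fano's inequality give

$$\Delta:=\mathbf H(Z\mid Y)+\mathbf H(Y\mid Z)=O_\varepsilon(M^{-2}\log N).$$

*The first evaluation is at $x_0$.* The event that $Z$ lies in a near copy has probability at least $1-M^{-2}$. It would have probability at most $2/M$ if $Z$ and $\theta$ were independent. By Pinsker's inequality, $\mathbf I(Z;\theta)\ge1$ for large $N$. For an edge, on the other hand,

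$$\mathbf I(Z;W_{g,e})\le\Delta+\mathbf I(\theta;W_{g,e})+\mathbf I(Y;W_{g,e}\mid\theta).$$

The second term tends to zero as $\lambda\to\infty$. The third is $O_\varepsilon(M^{-1}\log N)$, because $Y$ and $W_{g,e}$ are independent given $\theta$ unless $g$ is near. So the sum is less than $1$ for large $N$ and $\lambda$.

*Later evaluations.* Given $\theta$, the copies are independent, and they remain so under every later posterior. Call a later step *idle* if its point lies outside the near copies or has zero posterior variance. An idle step carries no information about $Y$. Every other step reveals a new independent linear form in the at most $4sm$ masks of the near copies. So the number $\nu$ of evaluations before the first idle step is at most $4sm+1$. It is a stopping time, since each point is chosen from the preceding data.

Let a subscript $\nu$ denote quantities under the posterior at that time. Since $x_{\nu+1}$ maximizes the information about $Z$, every point $x$ satisfies

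$$\mathbf I_\nu(Y;f(x))\le\mathbf H_\nu(Y\mid Z)+\mathbf I_\nu(Z;f(x_{\nu+1}))\le\mathbf H_\nu(Y\mid Z)+\mathbf H_\nu(Z\mid Y)=:\Delta_\nu.$$

Conditioning reduces entropy on average, so $\mathbf E\Delta_\nu\le\Delta$.

Take two independent draws from this posterior, with cost vectors $c,c'$ and paths $Y,Y'$. The integers $c(Y')-c(Y)$ and $c'(Y)-c'(Y')$ are nonnegative. By the tie-breaking rule, both vanish only if $Y=Y'$. Taking expectations and applying Pinsker's inequality to each of the at most $4|E|$ edges $x$ of the near copies,

$$\mathbf P_\nu(Y\ne Y')\le-2\sum_x\mathrm{Cov}_\nu\big(c_x,\mathbf 1\{x\in Y\}\big)\le8|E|\sqrt{\Delta_\nu}.$$

The most probable value of $Y$ at time $\nu$ differs from $Y$ with posterior probability at most $\mathbf P_\nu(Y\ne Y')$. By Jensen's inequality and Lemma 3, it differs from $Z$ with probability at most

$$M^{-2}+8|E|\sqrt\Delta=O_\varepsilon\big(M^{-1}\log^{3/2}N\big),$$

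which is at most $N^{\varepsilon-1}$ for large $N$. The most probable target after $4sm+1$ evaluations does at least as well. ∎

### C.3 Proof of Theorem 3

Take the network of Section 4.2 with

$$r=\Big\lfloor\frac{k-2}8\Big\rfloor,\quad A=\sqrt{\frac{\log N}r},\quad\eta=\frac1{6A},\quad M=A^{r/6},\quad q=\Big\lceil\frac{3\log M}\eta\Big\rceil.$$

Here $r\ge\max(1,k/17)$ and $A\ge c^{-1/2}$. By taking $c$ small, we may assume that $A$ and $M$ exceed any absolute constant.

A path uses each mask once, so (G3) holds with $s=1$. A Perron bundle has an open edge exactly when $\xi\in2\Sigma+\mathbb Z$, where

$$\Sigma=\Big\{\sum_iv_iw_i:v\in\{0,1\}^q\Big\}+[0,2^{-q}].$$

Suppose $|t|\le1/2$, so that $\tau\in[0,1/2]$. The factors $1-\tau e^{-i\eta}$ lie in $[1/2,1]$ and are nondecreasing in $i$. Hence $0<w_i\le\sum_{j>i}w_j+2^{-q}$. Adding the digits in the order $q,q-1,\dots,1$ therefore never creates a gap. So $\Sigma$ is an interval of length $\sum_iw_i+2^{-q}\ge1/2$, and (G1) follows.

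Suppose $2\le t\le M^2$, so that $1\le\tau\le M^2$. Let $i=\lfloor\eta^{-1}\log\tau\rfloor$, which satisfies $0\le i\le q-1/\eta$. For $j>i$,

$$0\le w_j\le2^{-j}\big(1-e^{-(j-i)\eta}\big)\le2^{-j}(j-i)\eta.$$

Fixing the first $i$ digits, we cover $\Sigma$ by $2^i$ intervals of length $2^{1-i}\eta+2^{-q}$. Its measure is thus at most $2\eta+2^{-1/\eta}\le3\eta$. Each of the $r$ bundles run at time $t$ has an open edge with probability at most $6\eta=1/A$, so $p(t)\le A^{-r}=M^{-6}$. The other $r$ bundles give the same bound for $-M^2\le t\le-2$. This proves (G2).

We have $m=2r$, so $2+4m\le k$. Also $|E|=2r\cdot2^q$ and $q=\lceil3rA\log A\rceil$. Hence $\log(3|E|M\log M)=O(rA\log A)$, which is at most $rA^2=\log N$ for large $A$. By (1),

$$T(N,k)>M^{1/3}=\Big(\frac{\log N}r\Big)^{r/36}\ge\Big(\frac{\log N}k\Big)^{k/612}.\qquad∎$$

### C.4 Proof of Theorem 4

Suppose that a Kakeya set $K\subset\mathbb R^{d+1}$ has lower Minkowski dimension less than $d+1$. Necessarily $d\ge1$. We find a fixed $k$ and $c'>0$ such that $T(N,k)\ge N^{c'}$ for infinitely many $N$.

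For each $v\in[0,1]^d$, the set $K$ contains a unit segment parallel to $(v,1)$. Its projection on the last axis has length at least $\ell=(d+1)^{-1/2}$, so it contains an interval of radius $\ell/4$ centered at a multiple of $\ell/4$. Only finitely many multiples occur. Replace $K$ by the union of the corresponding vertical translates, dilated by $4/\ell$. This preserves the lower Minkowski dimension, and now

$$\{(b(v)+zv,\ z):|z|\le1\}\subset K\qquad\text{for all }v\in[0,1]^d,$$

for some map $b$ into $[-B,B]^d$ with $B\ge1$.

There are $\gamma\in(0,1]$ and arbitrarily small $\delta$ with $1/\delta\in\mathbb N$ such that $K^\delta=K+[-\delta,\delta]^{d+1}$ has volume at most $\delta^\gamma$. For such $\delta$, take the network of Section 4.3 with

$$r=\lceil4/\gamma\rceil,\qquad L=\delta^{-\gamma/(2d+4)},\qquad M=\sqrt L/2.$$

A path uses each mask once, so (G3) holds with $s=1$. For $|t|\le\delta/(2B)$ we have $U(t)+\mathbb Z^d=\mathbb R^d$. For $|t|\le1/2$, some offset satisfies $|\beta_j(t-\tau)|\le\delta/(2B)$ for all $j$. This gives (G1).

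For $|t|\ge1$, the set $U(t)/t$ lies in the slice $K^\delta_z$ of $K^\delta$ at height $z=1/t$. Changing variables,

$$\int_{1\le|t|\le L}|U(t)|\,dt\le\int_{1/L\le|z|\le1}|z|^{-d-2}\,|K^\delta_z|\,dz\le L^{d+2}\delta^\gamma=\delta^{\gamma/2}.$$

Draw the $\beta_j$ independently and uniformly from $[1,2]$. For $2\le|t|\le M^2$ and any offset $\tau$, the time $\beta_j(t-\tau)$ is uniform on an interval of length at least $1$, and its absolute value lies in $[1,L]$. So $\mathbf E|U(\beta_j(t-\tau))|\le\delta^{\gamma/2}$. Independence over $j$ and a union bound over the offsets give

$$\mathbf E_\beta\int_{2\le|t|\le M^2}p(t)\,dt\le2M^2\cdot\frac{3B}\delta\cdot\delta^{\gamma r/2}\le6BM^2\delta.$$

Since $M^5\le\delta^{-5/12}$, this is at most $M^{-3}$ for small $\delta$. So some choice of $\beta$ satisfies (G2).

The gate has $m=dr$ and $|E|\le3Bdr\,\delta^{-d-1}$. For small $\delta$, (1) applies with $N=\delta^{-d-2}$ and the fixed value $k=2+4dr$. It gives $T(N,k)>M^{1/3}\ge N^{c'}$, where $c'>0$ depends only on $d$ and $\gamma$. This contradicts the hypothesis of the theorem. ∎
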